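# A short convergence proof for two classes of modulus-based methods for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bashirizadeh and Hajarian introduced two modulus-based methods with two initial vectors for the linear complementarity problem. Let the system matrix $A=D-B$ be an $H_+$-matrix with diagonal part $D$, and let both splittings be $H$-compatible. Their main result is that the methods converge if the positive diagonal parameter matrix $\Lambda$ satisfies either $\Lambda\ge D$ or $|B|v<\Lambda v<Dv$ for some $v>0$. We prove this for both methods and both conditions at once, by inspecting one row of one half-step. The proof needs no iteration matrix and no spectral radius. It quotes only the contraction principle, and it also yields the existence and uniqueness of the solution and a geometric error bound. The same argument covers all four parameter ranges that they give for the accelerated overrelaxation variants.

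*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 65F10.

*Keywords.* Linear complementarity problem, modulus-based method, $H_+$-matrix, weighted maximum norm.

## 1. Introduction

Contact problems, free boundary problems and market equilibria are commonly modelled by complementarity conditions [6]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad w:=Az+q\ge0,\qquad z^Tw=0. \tag{1}$$

Van Bokhoven [12] rewrote (1) as an equation involving an absolute value. Bai [1] combined this idea with matrix splittings to obtain the modulus-based methods. Later variants include the two-step method of Zhang [15], whose convergence is studied further in [7, 9], and the two-sweep method of Wu and Li [14]. A recent survey is [10].

Bashirizadeh and Hajarian [2] proposed two methods that update a pair of vectors in turn. For $H_+$-matrices, they gave convergence conditions for $H$-compatible splittings [2, Theorems 4.1 and 4.2] and for accelerated overrelaxation (AOR) splittings [2, Theorems 4.3 and 4.4]. Theirs is the only proof of these theorems known to us. It substitutes one half-step into the other and bounds the error by a nonnegative $2n\times2n$ matrix. The spectral radius of that matrix is then estimated separately for each method and each condition.

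The purpose of this note is to give a simpler proof of all four theorems. Under their hypotheses, each half-step takes two vectors and returns one whose error, in a weighted maximum norm, is at most $\theta<1$ times the larger of the two input errors. It then does not matter which of the available vectors a method feeds into a half-step, and the half-steps never have to be multiplied out.

The tools are classical. Lemma 2.1 is a two-input form of Hu's bound for $\|M^{-1}N\|_\infty$ [8]. Li, Wang and Liu [11] apply that bound to a related modulus-based method, after a reduction to the spectral radius of a block matrix. The use of maximum-norm contractions to mix old and new iterates comes from the theory of asynchronous iterations [3, 4, 5]. Our weight vector in the $H$-compatible case is the positive vector already used in [2]. What we add is the observation that the row estimate, applied directly to a half-step, replaces all the other machinery.

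The rest of the note is arranged as follows.

Section 2: Notation and two elementary lemmas.
Section 3: The two methods.
Section 4: The convergence proofs.
Section 5: Comparison with earlier proofs.
Section 6: Conclusions.

## 2. Preliminaries

Inequalities, absolute values and minima of vectors and matrices are taken entrywise, and $e=(1,\dots,1)^T$. The comparison matrix $\langle M\rangle$ of $M=(m_{jl})$ has diagonal entries $|m_{jj}|$ and off-diagonal entries $-|m_{jl}|$. We need two definitions.

- $A$ is an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ is nonsingular with $\langle A\rangle^{-1}\ge0$.
- A splitting $A=F-G$ is *$H$-compatible* if $\langle A\rangle=\langle F\rangle-|G|$.

Throughout, $A=D-B=D-L-U$, where $D$, $-L$ and $-U$ are the diagonal, strictly lower and strictly upper triangular parts of $A$. We fix a positive diagonal matrix $\Lambda$ and a constant $\gamma>0$. For a vector $v>0$, put

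$$\|x\|_v=\max_j\frac{|x_j|}{v_j},\qquad\text{so that}\qquad |x|\le\|x\|_v\,v.$$

**Lemma 2.1** (cf. [8]). *Let $M,N,P\in\mathbb R^{n\times n}$ and $v>0$ satisfy $(|N|+|P|)v<\langle M\rangle v$, and put*

$$\theta=\max_j\frac{\big((|N|+|P|)v\big)_j}{(\langle M\rangle v)_j}\in[0,1).$$

*Then $M$ is nonsingular, and $Mu=Ns+Pt$ implies $\|u\|_v\le\theta\max\{\|s\|_v,\|t\|_v\}$.*

*Proof.* Choose $j$ with $|u_j|=\|u\|_v\,v_j$. Then

$$\|u\|_v(\langle M\rangle v)_j\le|m_{jj}||u_j|-\sum_{l\ne j}|m_{jl}||u_l|\le|(Ns+Pt)_j|\le\theta\max\{\|s\|_v,\|t\|_v\}\,(\langle M\rangle v)_j .$$

Divide by $(\langle M\rangle v)_j>0$. The case $s=t=0$ shows that $M$ is nonsingular. □

The second lemma is the standard change of variables of [1, 12].

**Lemma 2.2.** *The map $x\mapsto z=\gamma^{-1}(|x|+x)$ is a bijection from the solutions of*

$$(\Lambda+A)x=(\Lambda-A)|x|-\gamma q \tag{2}$$

*onto the solutions of LCP$(q,A)$.*

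*Proof.* The formulas $z=\gamma^{-1}(|x|+x)$ and $w=\gamma^{-1}\Lambda(|x|-x)$ map $\mathbb R^n$ bijectively onto the pairs $z,w\ge0$ with $z^Tw=0$. The inverse is $x=\frac\gamma2(z-\Lambda^{-1}w)$, because complementarity gives $|x|=\frac\gamma2(z+\Lambda^{-1}w)$. Under this substitution, $w=Az+q$ becomes (2). □

## 3. Modulus-based methods for solving LCP$(q,A)$

Let $A=F_1-G_1=F_2-G_2$. When $\Lambda+F_i$ is nonsingular, define the half-step $T_i(s,t)$ by

$$(\Lambda+F_i)\,T_i(s,t)=G_is+(\Lambda-A)|t|-\gamma q,\qquad i=1,2. \tag{3}$$

Both methods of [2] start from arbitrary $x^{(0)},y^{(0)}\in\mathbb R^n$ and return $z^{(k)}=\gamma^{-1}(|x^{(k)}|+x^{(k)})$.

**Method 3.1** (method I of [2]). For $k=0,1,\dots$, let

$$y^{(k+1)}=T_1(y^{(k)},x^{(k)}),\qquad x^{(k+1)}=T_2(y^{(k+1)},x^{(k)}).$$

**Method 3.2** (method II of [2]). For $k=0,1,\dots$, let

$$y^{(k+1)}=T_1(y^{(k)},x^{(k)}),\qquad x^{(k+1)}=T_2(y^{(k+1)},y^{(k+1)}).$$

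**Remark 3.3.** The AOR variants, called MAOR I and MAOR II in [2], use

$$F_1=\tfrac1\alpha(D-\beta L),\qquad G_1=\tfrac1\alpha\big((1-\alpha)D+(\alpha-\beta)L+\alpha U\big), \tag{4}$$

with $F_2,G_2$ obtained by exchanging $L$ and $U$.

## 4. Convergence results

Put

$$W_i=\langle\Lambda+F_i\rangle-|G_i|-|\Lambda-A|,\qquad i=1,2.$$

**Proposition 4.1.** *Suppose that some $v>0$ satisfies $W_1v>0$ and $W_2v>0$. Then (2) has a unique solution $x^*$, LCP$(q,A)$ has a unique solution $z^*$, and Methods 3.1 and 3.2 are well defined. Moreover, there is $\theta\in[0,1)$ such that, for both methods and all initial vectors,*

$$\|z^{(k)}-z^*\|_v\le\frac2\gamma\,\theta^k\max\{\|x^{(0)}-x^*\|_v,\ \|y^{(0)}-x^*\|_v\},\qquad k\ge1. \tag{5}$$

*Proof.* Apply Lemma 2.1 with $M=\Lambda+F_i$, $N=G_i$ and $P=\Lambda-A$, and let $\theta$ be the larger of the two constants. The lemma shows that $T_1$ and $T_2$ are well defined. Subtracting two instances of (3) and using $\big||t|-|t'|\big|\le|t-t'|$, we also get

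$$\|T_i(s,t)-T_i(s',t')\|_v\le\theta\max\{\|s-s'\|_v,\ \|t-t'\|_v\}. \tag{6}$$

In particular, $x\mapsto T_1(x,x)$ is a contraction, so it has a unique fixed point $x^*$. Since $F_i-G_i=A$, the equation $T_i(x,x)=x$ is equivalent to (2) for either $i$. Hence $T_2(x^*,x^*)=x^*$ as well. By Lemma 2.2, $z^*=\gamma^{-1}(|x^*|+x^*)$ is the unique solution of LCP$(q,A)$.

Let $\varepsilon_k=\max\{\|x^{(k)}-x^*\|_v,\|y^{(k)}-x^*\|_v\}$, and use (6) with $s'=t'=x^*$. The first half-step gives $\|y^{(k+1)}-x^*\|_v\le\theta\varepsilon_k$. In either method, both inputs of the second half-step therefore lie within $\varepsilon_k$ of $x^*$, so $\|x^{(k+1)}-x^*\|_v\le\theta\varepsilon_k$. Thus $\varepsilon_{k+1}\le\theta\varepsilon_k$, and (5) follows from $|z^{(k)}-z^*|\le\frac2\gamma|x^{(k)}-x^*|$. □

It remains to find $v$. Let $\Delta=\min\{\Lambda,D\}$, so that

$$|\Lambda-A|=|\Lambda-D|+|B|=\Lambda+D-2\Delta+|B|.$$

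If $F_i$ has a positive diagonal, then $\langle\Lambda+F_i\rangle=\Lambda+\langle F_i\rangle$, and hence

$$W_i=\langle F_i\rangle-|G_i|-D+2\Delta-|B|. \tag{7}$$

We can now prove the main theorem.

**Theorem 4.2** ([2, Theorems 4.1 and 4.2]). *Let $A$ be an $H_+$-matrix and let $A=F_1-G_1=F_2-G_2$ be $H$-compatible splittings. Assume one of the following:*

- *(a) $\Lambda\ge D$;*
- *(b) $|B|v<\Lambda v<Dv$ for some $v>0$.*

*Then, for all $x^{(0)},y^{(0)}\in\mathbb R^n$, Methods 3.1 and 3.2 converge to the unique solution of LCP$(q,A)$.*

*Proof.* Corresponding diagonal entries $a,f,g$ of $A,F_i,G_i$ satisfy $|a+g|=|f|=a+|g|$. As $a>0$, this forces $g\ge0$, so $f=a+g>0$. Substituting $\langle F_i\rangle-|G_i|=D-|B|$ in (7) gives

$$W_1=W_2=2(\Delta-|B|). \tag{8}$$

Under (a), this matrix is $2\langle A\rangle$. Take $v=\langle A\rangle^{-1}e$, which is positive because $\langle A\rangle^{-1}$ is nonnegative and has no zero row. Under (b), the matrix is $2(\Lambda-|B|)$, and we take the given $v$. In both cases $W_iv>0$, and Proposition 4.1 applies. □

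**Remark 4.3.** By (8), conditions (a) and (b) can be replaced by the single weaker condition $|B|v<\min\{\Lambda,D\}\,v$ for some $v>0$. This allows $\Lambda-D$ to have entries of both signs. For example, it holds for $A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$, $\Lambda=\operatorname{diag}(3,\frac32)$ and $v=e$, where (a) and (b) both fail.

The AOR splittings need not be $H$-compatible, but (7) still applies to them.

**Theorem 4.4** ([2, Theorems 4.3 and 4.4]). *Let $A$ be an $H_+$-matrix and let $\lambda$ be the spectral radius of $J=D^{-1}|B|$. For all initial vectors, MAOR I and MAOR II converge to the unique solution of LCP$(q,A)$ in each of the following cases:*

1. $0\le\beta\le\alpha$, $\ \frac1{2\alpha}D\le\Lambda<\frac1\alpha D$, $\ \lambda<\frac12$, $\ \frac1{2(1-\lambda)}<\alpha<\frac3{2(1+\lambda)}$;
2. $0\le\beta\le\alpha$, $\ \Lambda\ge\frac1\alpha D$, $\ \lambda<1$, $\ 0<\alpha<\frac2{1+\lambda}$;
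3. $0<\alpha\le\beta$, $\ \Lambda\ge\frac1\alpha D$, $\ \lambda<\frac1{2\beta}$, $\ 2\beta\lambda<\alpha<2-2\beta\lambda$;
4. $0<\alpha\le\beta$, $\ \frac1{2\alpha}D\le\Lambda<\frac1\alpha D$, $\ \lambda<\frac1{4\beta}$, $\ \frac{1+4\beta\lambda}2<\alpha<\frac{3-4\beta\lambda}2$.

*Here strict inequalities between diagonal matrices refer to their diagonal entries.*

*Proof.* Let $m=\max\{\alpha,\beta\}$. Put $c=\frac12$ in cases 1 and 4, and $c=1$ in cases 2 and 3. The hypotheses give $\alpha\lambda+|1-\alpha|<c$ in cases 1 and 2, and $2\beta\lambda+|1-\alpha|<c$ in cases 3 and 4. So in every case

$$\alpha\Lambda\ge cD\qquad\text{and}\qquad\mu:=\frac{c-|1-\alpha|}{m}>\lambda. \tag{9}$$

Since $\beta+|\alpha-\beta|=2m-\alpha\ge\alpha$, formula (4) gives, for $i=1,2$,

$$\alpha(\langle F_i\rangle-|G_i|)\ge(1-|1-\alpha|)D-(2m-\alpha)|B|.$$

Write $r_+=\max\{r,0\}$. As $c\le1$, we have $\alpha\Delta\ge\min\{c,\alpha\}D\ge(c-(1-\alpha)_+)D$. The diagonal of $F_i$ is positive, so (7) yields

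$$\frac\alpha2W_i\ge\alpha\Delta-(\alpha-1)_+D-m|B|\ge(c-|1-\alpha|)D-m|B|=mD(\mu I-J).$$

Because $\mu>\lambda$, the series $v=\sum_{k\ge0}(J/\mu)^ke$ converges. Its sum satisfies $v\ge e$ and $(\mu I-J)v=\mu e>0$. Hence $W_iv>0$, and Proposition 4.1 applies. □

The entrywise estimate in this proof is of the same kind as those in [11, 14], with (9) merging the four cases. The Neumann series is a standard choice of weight; see, for example, [13, Theorem 2].

## 5. Comparison with earlier proofs

The proof of Theorem 4.2 given in [2] rests on four results that are not needed here:

- the inequality $|M^{-1}|\le\langle M\rangle^{-1}$ for $H$-matrices;
- the characterization of $M$-matrices by positive vectors;
- the positive-vector test for the spectral radius of a nonnegative matrix;
- the unique solvability of LCP$(q,A)$ for $H_+$-matrices.

The one-line estimate in Lemma 2.1 takes the place of the first and third. Of the second, only the explicit choice $v=\langle A\rangle^{-1}e$ remains. The fourth follows from the same inequality (6) that gives convergence.

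The calculation is also shorter. In [2], a $2n\times2n$ matrix containing products of inverses is formed for each method, and each matrix is tested under each of the two conditions. Here the identity (8) replaces those four computations. For the AOR variants, [2] takes four further matrix estimates from a proof in [14], whereas Theorem 4.4 is proved directly.

The argument of [11], which concerns a different method, is the closest to ours in its use of a row estimate. It reaches that estimate only after invoking unique solvability, the inverse inequality above and a spectral radius lemma for block matrices. Applying the estimate to the half-step equation (3) avoids all three.

## 6. Conclusions

The four convergence theorems of [2] follow, with unchanged hypotheses, from one fact: the two half-steps are contractions in a common weighted maximum norm and have a common fixed point. The argument also gives the error bound (5). For $H$-compatible splittings of an $H_+$-matrix, it reduces the two conditions on $\Lambda$ to the single requirement that $|B|v<\min\{\Lambda,D\}v$ for some $v>0$.
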